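\documentclass[]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{indentfirst}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathrm F}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\cC}{\mathcal C}
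\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{Order Reduction of the Strang Projector-Splitting Integrator on a
Fixed Schr\"odinger Equation with Over-Approximated Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
When the approximation rank exceeds the rank of the solution, the
projector-splitting integrator is started from factors padded with unused
directions.  We show that padding can reduce the order of the
exact-subflow Strang method from two to one on a single equation.  For
every $d\ge1$ we give a linear, time-independent Schr\"odinger equation
for $11d\times11d$ matrices with a solution of constant rank $7d$.
Started from the exact initial value, the method converges with order two
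at rank $7d$.  At each rank $7d<r\le8d$, and for an open set of paddings,
it converges with order exactly one on a short fixed time interval.  If
$r-7d$ is at most a small multiple of $d$, a random padding has this
effect except with probability exponentially small in $d$.  The equation
has no forcing and does not depend on the stepsize $h$.  The internal
stages of the method create singular values of size $h^3$ and set the
associated directions into a stable rotation.  A quadratic variant
satisfies the standard tangency assumption with arbitrarily small defect,
so the known robust first-order bound is sharp.  Conversely, for smooth
equations whose solution has constant rank at most $r$, the order is at
least one, and raising the small singular values to a sufficiently large
multiple of $h^2$ at every step restores order two.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

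Let $A(t)$ solve the matrix differential equation
\begin{equation}\label{eq:ode}
 \dot A(t)=F(t,A(t)),\qquad A(0)=A^0.
\end{equation}
Its dynamical low-rank approximation \cite{KL} of rank $r$ is commonly
computed with the Strang projector-splitting integrator of Lubich and
Oseledets \cite{LO}.  For Schr\"odinger equations, this method is the
matrix case of the symmetric one-site algorithm for the time-dependent
variational principle (TDVP) \cite{HLOVV}.  It inverts no matrix.  One
may therefore choose $r$ larger than necessary and fill the factors with
arbitrary directions of weight zero.  We call these directions the
\emph{padding}.  For a given matrix function $A(t)$, Lubich and Oseledets
proved that the method is exact if $A(t)$ has rank at most $r$, and they
observed order two under over-approximation \cite[Sections~4 and~5]{LO}.
Order two is also the accuracy usually quoted for TDVP
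\cite[Section~6.2.2]{Paeckel}.  The classical proof of this order,
however, needs $r$ singular values bounded away from zero.  Without that
assumption, Kieri, Lubich, and Walach \cite{KLW} proved
\begin{equation}\label{eq:klw}
 \norm{Y^n-A(t_n)}_{\F}\le C(\delta+\eps+h),
\end{equation}
with initial error $\delta$ and tangency defect $\eps$.

Zhang \cite{Zhang} recently showed that $h$ cannot be replaced by $h^2$ in
\eqref{eq:klw}.  That counterexample is a sequence of problems, each
matched to one stepsize: the initial matrix has a singular value $h^3$,
and a forcing of period $4h$ rotates the corresponding singular vectors.
The lower bound is of size $h^2\sqrt{\log(1/h)}$ and is attained at a
time that tends to zero with $h$.  Robust bounds of higher order are
known for other methods, including projected Runge--Kutta methods
\cite{KV}, basis-update and Galerkin integrators
\cite{CEKL,HKS,ZhangBUG}, and projector splitting with prescribed
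increments \cite{ZH}.  These results leave open whether the loss of order
concerns only the uniformity of a constant over a class of problems, or
whether the Strang method can lose an order when the equation and the
initial factors are fixed and $h\to0$.

We prove that it can lose a full order.  The equation is linear,
autonomous, and norm-preserving.  Its solution has exactly rank $q=7d$,
with all nonzero singular values equal to one, and the initial error is
zero.  At rank $q$ the error is $O(h^2)$.  With $1\le p\le d$ padded
directions taken from an open set, the error at every sufficiently small
fixed time is bounded above and below by positive multiples of $h$
(Theorem~\ref{thm:main}).  For large $d$, this happens for almost every
real padding when $p=1$, and for most real or complex paddings when $p/d$
is small.  We know of no earlier example of such an order reduction on a
fixed equation.  The equation is constructed for this purpose, and we
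make no claim about how often the effect occurs in applications.
Theorem~\ref{thm:upper} shows that, for smooth equations with a solution
of constant rank at most $r$, order one is the worst possible and a
simple correction restores order two.

That a rapid rotation of the directions of small singular values destroys
the Strang cancellation is the observation of \cite{Zhang}, where the
factors are also rescaled by $h^3$.  What is new here is that the method
drives the rotation itself.  Within each step, the substeps leave the
exact solution by $O(h)$ along a polygon that repeats from step to step.
A coupling that vanishes on the exact solution converts this excursion
into a forcing of size $h^2$, which is automatically in resonance with
every stepsize.  The rescaled padded factors then follow an
$h$-independent map.  We choose the coupling so that this map has an
attracting set on which the directions turn by $\pi/3$ per step.

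Section~\ref{sec:method} fixes the assumptions and the method.
Section~\ref{sec:construction} defines the equations and states the
results.  Section~\ref{sec:step} expands one step,
Section~\ref{sec:rotation} shows that the rotation sets in, and
Section~\ref{sec:global} proves the two theorems.  Appendix~\ref{app:map}
analyzes the leading factor map.

\section{Assumptions and the padded Strang step}
\label{sec:method}

Matrices have entries in $\K=\R$ or $\K=\mathbb C$.  We write
$\ip ZX:=\tr(Z^*X)$, and $\norm{\cdot}_{\F}$ and $\norm{\cdot}_2$ for the
Frobenius and spectral norms.  All projectors are orthogonal, and
$P^\perp:=I-P$.  A \emph{frame} is a matrix with orthonormal columns.

We assume that $F$ is $C^2$ as a function of real variables, for
$0\le t\le T$, and that
\begin{equation}\label{eq:smooth}
 \text{$F$ and its first and second derivatives in $(t,X)$ are bounded
 by $L_F$.}
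\end{equation}
The standard tangency assumption behind \eqref{eq:klw} is
\begin{equation}\label{eq:standard}
 \norm{Q^\perp F(t,Y)P^\perp}_{\F}\le\eps
\end{equation}
for every $Y$ of rank $r$, where $Q$ and $P$ project onto the column and
row spaces of $Y$.  Our upper bounds use instead a condition on the exact
solution alone: for every $t$ there are matrices $\Omega_L,\Omega_R$ with
\begin{equation}\label{eq:trajectory}
 \norm{\dot A(t)-\Omega_LA(t)-A(t)\Omega_R}_{\F}\le\eps,
 \qquad \norm{\Omega_L}_2,\norm{\Omega_R}_2\le\Lambda.
\end{equation}
If $A(t)$ has constant rank on $[0,T]$, then \eqref{eq:trajectory} holds
with $\eps=0$, $\Omega_L=\dot AA^+$, and $\Omega_R=A^+\dot A(I-A^+A)$,
where $A^+$ is the pseudoinverse.

Put $t_n:=nh$ and $a:=h/2$.  A step starts from a matrix $Y^n$ and a
rank-$r$ projector $P_0$ with $Y^nP_0=Y^n$.  It solves the following five
equations exactly, each from the endpoint of the preceding one.  Here
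$t'$ is the running time, $I_0:=[t_n,t_n+a]$, and
$I_1:=[t_n+a,t_{n+1}]$.
\begin{equation}\label{eq:substeps}
\begin{array}{c|c|l|ccc}
\text{substep}&\text{interval}&\text{equation}&\tau-t_n&\xi_1&\xi_2\\
\hline
K_1&I_0&\dot X=F(t',X)P_0&s&s&0\\
S_1&I_0&\dot X=-QF(t',X)P_0&a-s&a-s&-s\\
L&I_0\cup I_1&\dot X=QF(t',X)&s&0&s-a\\
S_2&I_1&\dot X=-QF(t',X)P_1&2a-s&-s&a-s\\
K_2&I_1&\dot X=F(t',X)P_1&a+s&s-a&0
\end{array}
\end{equation}
The rank-$r$ projectors $Q$ and $P_1$ are chosen so that $QX=X$ at the
end of $K_1$ and $XP_1=X$ at the end of $L$.  In practice they come from
QR factorizations.  The endpoint of $K_2$ is $Y^{n+1}$, and $P_1$ is
passed to the next step.  We call a run \emph{nondegenerate} if every
$K_1$ and $L$ endpoint has rank $r$.  The initial data then determine all
projectors, and no arbitrary completion of a basis occurs.

The last three columns of \eqref{eq:substeps} are used only in the
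analysis.  They define continuous functions $\tau,\xi_1,\xi_2$ along the
step, in terms of the time $s$ elapsed in the current substep.  We set
$\xi_3:=\xi_1-\xi_2$.  The letter $P$ means $P_0$ in the first two rows
and $P_1$ in the last two.

\section{The counterexample equations}
\label{sec:construction}

The solution will have four diagonal blocks.  The first contains the
plane in which the padded directions rotate.  The other three detect
$\xi_1^2$, $\xi_2^2$, and $\xi_3^2$.  Let $E_{ij}$ denote the matrix
units, put $\Omega_4:=E_{32}-E_{23}\in\R^{4\times4}$, and let
\[
 \Omega_2:=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad
 \Omega_3:=\begin{pmatrix}0&-1&0\\1&0&-1\\0&1&0\end{pmatrix},\quad
 B:=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},\quad
 \Theta:=\begin{pmatrix}1&0\\0&0\\1&0\end{pmatrix}.
\]
With row partition $(4,2,3,2)$ and column partition $(4,3,2,2)$, define
the $11\times11$ matrices
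\begin{equation}\label{eq:blocks}
\begin{aligned}
 A^0&:=\diag(E_{11}+E_{22},B^*,B,E_{11}),
 &T_1&:=\diag(E_{11},-\Theta^*,0,0),\\
 T_2&:=\diag(E_{11},0,-\Theta,0),
 &T_3&:=\diag(E_{11},0,0,-I_2).
\end{aligned}
\end{equation}
The left and right generators are
\[
 \Omega_L:=\diag(\Omega_4,0_2,\Omega_3,\Omega_2),\qquad
 \Omega_R:=\diag(0_4,\Omega_3^*,0_2,\Omega_2^*).
\]
On the coordinates $3$ and $4$, define
\begin{equation}\label{eq:rotation}
\begin{gathered}
 \Pi:=E_{33}+E_{44},\qquad J:=E_{43}-E_{34},\qquad
 R:=\tfrac{\sqrt3}2\Pi+\tfrac12J,\\
 N_1:=R^2,\qquad N_2:=(R^*)^2,\qquad N_3:=\Pi.
\end{gathered}
\end{equation}
Thus $R$ rotates the range of $\Pi$ by $\pi/6$, and $R^3=J$.

Now fix $d\ge1$ and replace every matrix $Z$ above by $Z\otimes I_d$,
keeping its name.  Then $X_{ij}$ denotes a $d\times d$ block of
$X\in\K^{11d\times11d}$, and $\be_i$ the $i$th block column of the
identity, so that $X_{ij}=\be_i^*X\be_j$.  Put
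\begin{equation}\label{eq:operators}
 \cL X:=\Omega_LX+X\Omega_R,\qquad
 \cG X:=\frac1d\sum_{j=1}^3\bigl(\ip{T_j}XN_j-\ip{N_j}XT_j\bigr).
\end{equation}
We consider the right-hand sides
\begin{align}
 F_{\mathrm S}(X)&:=\cL X+\be_1X_{42}\be_3^*-\be_4X_{13}\be_2^*+\cG X,
 \label{eq:FS}\\
 F_\lambda(X)&:=\cL X+X\be_1X_{42}\be_3^*+\lambda\cG X,
 \qquad 0<\lambda\le1.
 \label{eq:Flambda}
\end{align}
The linear operator $F_{\mathrm S}$ is skew-adjoint, so
$\dot A=F_{\mathrm S}(A)$ is a Schr\"odinger equation with the
time-independent Hamiltonian $\mathrm iF_{\mathrm S}$.  When
$F=F_{\mathrm S}$, we set $\lambda:=1$.

Both equations have the solution
\begin{equation}\label{eq:solution}
 A(t)=e^{t\Omega_L}A^0e^{t\Omega_R}.
\end{equation}
Indeed, $A_{42}=A_{13}=0$ and $A\Pi=0$.  Moreover, $\Theta^*\Omega_3=0$
and the last diagonal block of $A$ has constant trace, so
$\ip{T_j}{A(t)}=\ip{T_j}{A^0}=0$.  The solution has rank $q:=7d$, and its
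nonzero singular values equal one.

Let $1\le p\le d$ and $r:=q+p$.  A \emph{padding} is a pair of frames
$U_0,V_0\in\K^{11d\times p}$ with $U_0^*A^0=0$ and $A^0V_0=0$.  The
method starts from
\begin{equation}\label{eq:start}
 Y^0:=A^0+U_0S_0V_0^*,\qquad P_0:=(A^0)^*A^0+V_0V_0^*,\qquad
 \norm{S_0}_2\le\lambda h^4.
\end{equation}
The main case is $S_0=0$, in which the initial data do not depend on $h$.

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $c_*>0$ such that, for every $d\ge1$, there
are $T,h_0,C>0$ with the following property.  Let $F=F_{\mathrm S}$ or
$F=F_\lambda$, let $1\le p\le d$, and suppose that, for some
$\rho\in(0,1]$,
\begin{equation}\label{eq:padding}
 \norm{V_0^*\Pi V_0-\rho^2I}_2+\norm{V_0^*JV_0}_2\le c_*\rho^2,
 \qquad \frac pd\norm{\Pi^\perp V_0}_2^2\le c_*.
\end{equation}
Then, for every $0<h\le\rho h_0$, the rank-$(q+p)$ Strang run from
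\eqref{eq:start} is nondegenerate on $[0,T]$.  For $t_n\le T$, its error
$D^n:=Y^n-A(t_n)$ satisfies
\begin{equation}\label{eq:main-asymptotics}
 \Bigl|\tr D^n_{13}-\frac{\sqrt3}{64}\,p\,t_nh\Bigr|\le C(t_n^2h+h^2)
\end{equation}
and
\begin{equation}\label{eq:main-bounds}
 \frac{p}{64\sqrt d}\,t_nh-Ch^2\le\norm{D^n}_{\F}\le C(t_nh+h^4).
\end{equation}
\end{theorem}

\begin{proposition}[Paddings covered by the theorem]\label{prop:paddings}
Condition \eqref{eq:padding} holds in each of the following cases.
\begin{itemize}
\item[(a)] For any $1\le p\le d$, on a nonempty open set of paddings,
with $\rho=1$.
\item[(b)] For $\K=\R$, $p=1$, and $d\ge1/c_*$, whenever $\Pi V_0\ne0$,
with $\rho=\norm{\Pi V_0}_2$.
\item[(c)] For $1\le p\le c_1d$ and a uniformly distributed frame $V_0$
in $\ker A^0$, with $\rho^2=1/2$ and probability at least $1-e^{-c_1d}$.
Here $c_1>0$ is an absolute constant.
\end{itemize}
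\end{proposition}

\begin{proof}
For (a), take $V_0$ near the first $p$ columns of $\be_3$.  For (b), note
that $v^*Jv=0$ for real vectors $v$.

For (c), the space $\ker A^0$ has dimension $4d$ and contains the
$2d$-dimensional range of $\Pi$.  On this space, $Z=\Pi-\frac12I$ and
$Z=J$ have trace zero and spectral norm at most one.  For unit vectors
$x,y\in\K^p$, the function $V_0\mapsto x^*V_0^*ZV_0y$ therefore has mean
zero and Lipschitz constant at most two.  By concentration of measure on
$\mathrm{SO}(4d)$ or $\mathrm{SU}(4d)$ \cite[Chapter~5]{Meckes}, its
modulus exceeds $c_*/8$ with probability at most $4e^{-cd}$, where $c>0$
is absolute.  Let $x$ and $y$ range over a $1/4$-net of the unit sphere
with at most $9^{2p}$ points.  The maximum over the net is at least
$\frac12\norm{V_0^*ZV_0}_2$.  Hence the first condition in
\eqref{eq:padding} fails with probability at most $8\cdot9^{4p}e^{-cd}$.
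Since $1\le p\le c_1d$, the claim follows for sufficiently small
$c_1\le c_*$.
\end{proof}

The next theorem applies to general equations.  Part (a) is the analogue
of \eqref{eq:klw} under \eqref{eq:trajectory}; compare also
\cite[Theorem~4.2]{LO}.  The correction in part (b) resembles the
regularization of small singular values used in quantum dynamics
\cite{BJWM}, but its level is tied to the stepsize.

\begin{theorem}[Upper bounds]\label{thm:upper}
Assume \eqref{eq:smooth}, \eqref{eq:trajectory}, and
$\norm{Y^0-A(0)}_{\F}\le\delta$.  There are $C,h_0>0$ and $\kappa_0\ge1$,
depending only on $L_F,\Lambda,T$, such that the following holds for
$h\le h_0$, $t_n\le T$, and every admissible choice of projectors.
\begin{itemize}
\item[(a)] The Strang method satisfies
$\norm{Y^n-A(t_n)}_{\F}\le C(\delta+\eps+h)$.
\item[(b)] Let $\kappa\ge\kappa_0$.  If, initially and after every step,
each singular value $\sigma$ of the $r\times r$ core is replaced by
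$\max\{\sigma,\kappa h^2\}$, then
$\norm{Y^n-A(t_n)}_{\F}\le C(\delta+\eps+\kappa\sqrt r\,h^2)$.
\end{itemize}
\end{theorem}

To meet \eqref{eq:smooth}, we multiply \eqref{eq:FS} and
\eqref{eq:Flambda} by a smooth, compactly supported scalar cutoff that
equals one for $\norm X_{\F}\le\sqrt q+1$.  All stage values will be
within $O(h)$ of \eqref{eq:solution}, so the cutoff does not alter the
runs considered.

\begin{corollary}\label{cor:consequences}
Let $d\ge1$, and let $T$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] For $\dot A=F_{\mathrm S}(A)$ and $Y^0=A^0$, the Strang method
has error $O(h^2)$ on $[0,T]$ at rank $7d$.  At each rank $7d<r\le8d$,
with a fixed padding satisfying \eqref{eq:padding}, it has order exactly
one at every time in $(0,T]$.
\item[(b)] Under \eqref{eq:smooth} and \eqref{eq:standard}, the term $h$
in \eqref{eq:klw} cannot be replaced by any function that is $o(h)$.
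\end{itemize}
\end{corollary}

\begin{proof}
At rank $7d$, Theorem~\ref{thm:upper}(a) keeps all singular values of the
core near one.  The correction in Theorem~\ref{thm:upper}(b) is then
inactive, so the error is $O(h^2)$.  The rest of (a) is
\eqref{eq:main-bounds}.  For (b), the first two terms of
\eqref{eq:Flambda} have the form $Z_1X+XZ_2$.  Hence $F_\lambda$, with the
cutoff, satisfies \eqref{eq:standard} with $\eps\le C\lambda$, and
\eqref{eq:smooth} uniformly in $\lambda$.  The lower bound in
\eqref{eq:main-bounds} does not depend on $\lambda$.  Take $\lambda=h^2$.
\end{proof}

Part (b) remains true if every substep endpoint is required to have rank
$r$, as in \cite{Zhang}.  For fixed $h$, a nondegenerate run depends
continuously on its initial data.  Each subflow is a diffeomorphism of its
factor space, in which the rank-deficient states form a null set.  An
arbitrarily small perturbation of the initial data therefore meets this
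requirement.

\section{The error in one step}
\label{sec:step}

We begin with an expansion for general $F$ that requires no relation
between $P_0$ and $P_1$.  Put $D^n:=Y^n-A(t_n)$ and
\[
 e:=\norm{D^n}_{\F},\qquad \zeta:=h+e+\eps,\qquad
 H:=\dot A(t_n),\qquad \cJ:=D_XF(t_n,A(t_n)).
\]

\begin{lemma}[Expansion of the five substeps]\label{lem:expansion}
Assume \eqref{eq:smooth} and \eqref{eq:trajectory}, and let $h\le1$.
Then $Q^\perp HP_j^\perp=O(\zeta)$ for $j=0,1$, and throughout the step
\begin{equation}\label{eq:polygon}
 X=A(\tau)+D^n-\xi_1HP^\perp-\xi_2Q^\perp H+O(h\zeta).
\end{equation}
If $e\le h$, then
\begin{equation}\label{eq:expansion}
\begin{aligned}
 D^{n+1}={}&D^n+h\cJ D^n
 -\sum_{j=0}^1\int_{I_j}Q^\perp\bigl(\dot A(t)+\cJ D^n\bigr)P_j^\perp\,dt\\
 &+\frac{h^2}8(\Gamma_0-\Gamma_1)+O(h^3+h^2\eps),
\end{aligned}
\end{equation}
where
\begin{equation}\label{eq:Gamma}
 \Gamma_j:=Q\,\cJ(Q^\perp H)\,P_j^\perp-Q^\perp\cJ(HP_j^\perp)\,P_j.
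\end{equation}
The constants depend only on $L_F$ and $\Lambda$.
\end{lemma}

\begin{proof}
Since $F$ is bounded, $X=A(t_n)+O(h+e)$ throughout the step.  Each of
$Q,P_0,P_1$ leaves one of these matrices unchanged, so $Q^\perp A(t_n)$
and $A(t_n)P_j^\perp$ are $O(h+e)$.  Now \eqref{eq:trajectory} gives
$Q^\perp HP_j^\perp=O(\zeta)$.  The $s$-derivative of
$(\tau-t_n)H-\xi_1HP^\perp-\xi_2Q^\perp H$ equals $HP$ in a K substep,
$QH$ in the L substep, and $-QHP+Q^\perp HP^\perp$ in an S substep.
Since $F(t',X)=H+O(h+e)$, integration gives \eqref{eq:polygon}.

For $e\le h$, Taylor's formula and \eqref{eq:polygon} give
\[
 F(t',X)=\dot A(t')+\cJ D^n
 +\cJ\bigl((\tau-t')H-\xi_1HP^\perp-\xi_2Q^\perp H\bigr)+O(h^2+h\eps).
\]
On $I_j$, the three signed projections in \eqref{eq:substeps} add up to
$Z\mapsto Z-Q^\perp ZP_j^\perp$.  The terms $\dot A(t')+\cJ D^n$ therefore
produce the first line of \eqref{eq:expansion}.  The integral of
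$\tau-t'$ over each substep vanishes.  The integrals of $\xi_1$ and
$\xi_2$ over the five substeps are $\frac{a^2}2(1,1,0,-1,-1)$ and
$\frac{a^2}2(0,-1,0,1,0)$.  Thus $K_1$ and $S_1$ contribute
\[
 -\tfrac{a^2}2\bigl(Q^\perp\cJ(HP_0^\perp)P_0+Q\cJ(Q^\perp H)P_0\bigr)
 =\tfrac{a^2}2\bigl(\Gamma_0-Q\cJ(Q^\perp H)\bigr).
\]
The substeps $S_2$ and $K_2$ contribute the negative of this expression
with $P_1$ in place of $P_0$.
\end{proof}

From here to the end of the proof of Theorem~\ref{thm:main}, $F$ is
\eqref{eq:FS} or \eqref{eq:Flambda}, $T\le1$, and $h$ is small.  The
constant $C$ and the constants in $O(\cdot)$ depend only on $d$.  The
letter $C_0$ denotes absolute constants, which are independent of $d$.

Condition \eqref{eq:trajectory} holds with $\eps=0$.  The derivative of
$F$ along \eqref{eq:solution} is the constant operator
\[
 \cJ=\cL+\cW+\lambda\cG,\qquad
 \cW X:=\be_1X_{42}\be_3^*-\iota\,\be_4X_{13}\be_2^*,
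\]
where $\iota=1$ for $F_{\mathrm S}$ and $\iota=0$ for $F_\lambda$.  Since
$A\be_1=\be_1$ and $A_{42}=0$,
\begin{equation}\label{eq:linearization}
 \dot A=\cJ A,\qquad F(X)=\cJ X+O\bigl(\norm{X-A(t)}_{\F}^2\bigr).
\end{equation}
The leading error will lie in the subspace
\[
 \cE:=\{\be_1Z:Z\in\K^{d\times11d},\ Z\be_1=0\}
 +\{\be_4Z\be_2^*:Z\in\K^{d\times d}\}.
\]
It is orthogonal to all $T_j$ and $N_j$, it is invariant under $\cL$, and
it contains the range of $\cW$.  Hence $\cG\cE=0$ and
$\cJ\cE\subset\cE$.  Define
\begin{equation}\label{eq:omega}
 \omega=\omega_n:=t_n+h+h^{-1}\norm{D^n}_{\F}+h^{-2}\dist(D^n,\cE).
\end{equation}

Suppose that $\omega\le1$.  Every stage value $X$ is then within $O(h)$
of $A(t_n)$.  Let $Q_X$ and $P_X$ project onto its $q$ leading left and
right singular vectors; they depend smoothly on $X$.  In the S and L
substeps, $Q-Q_X$ is a projector of rank $p$, and in the K and S substeps
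so is $P-P_X$.  Let $U$ and $V$ be frames for their ranges.  These are the
current padded directions.  Put
\begin{equation}\label{eq:gamma}
 \gamma:=\frac pd\bigl(\norm{\Pi^\perp U}_2^2+\norm{\Pi^\perp V}_2^2\bigr),
\end{equation}
where the $U$ term is omitted in K substeps and the $V$ term in the L
substep.

\begin{lemma}[The coupling at the internal stages]\label{lem:stages}
If $\omega\le1$, then throughout the step
\begin{equation}\label{eq:first-row}
 X\be_1=\be_1+O(h\omega),\qquad X_{13}=O(h\omega),
\end{equation}
and, for $j=1,2,3$,
\begin{equation}\label{eq:detectors}
\begin{aligned}
 \bigl|d^{-1}\ip{T_j}X-\tfrac12\xi_j^2\bigr|
 &\le C_0\gamma h^2+Ch^2\omega,\\
 \bigl|d^{-1}\ip{N_j}X\bigr|
 &\le C_0\gamma|\xi_1\xi_2|+Ch^2\omega.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
We first write down the stages for the equation $\dot A=\cL A$ and prove
the estimates for them.  We then compare them with the actual stages.

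Let $\widehat Q$ be the column projector of $A(t_n+a)$ and
$\widehat P_j$ the row projector of $A(t_{n+j})$.  Equation
\eqref{eq:polygon}, at the three points where $\xi_1=\xi_2=0$, gives
$Q^\perp\widehat Q=O(h\omega)$ and $P_j^\perp\widehat P_j=O(h\omega)$.
Choose a frame $\bar U$ with $p$ columns in the intersection of the range
of $Q$ with the kernel of $\widehat Q$, and put
$\bar Q:=\widehat Q+\bar U\bar U^*$.  Then $Q^\perp\bar Q=O(h\omega)$.
Since the ranks agree, $\bar Q=Q+O(h\omega)$.  In the same way we obtain
$\bar P_j=\widehat P_j+\bar V_j\bar V_j^*=P_j+O(h\omega)$.  We drop the
index $j$ as we did for $P$.  Replacing $U,V$ by $\bar U,\bar V$ changes
$\gamma$ by $O(h)$.  Define
\begin{equation}\label{eq:reference}
 \widehat A:=e^{-\xi_2\Omega_L}A(\tau)e^{-\xi_1\Omega_R},\qquad
 \bar X:=e^{\xi_2\bar Q\Omega_L\bar Q}\,\widehat A\,
 e^{\xi_1\bar P\Omega_R\bar P}.
\end{equation}
In the S and L substeps, $\tau-\xi_2=t_n+a$, so $\widehat A$ has column
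projector $\widehat Q$.  In the K and S substeps, $\tau-\xi_1$ equals
$t_n$ or $t_{n+1}$, so $\widehat A$ has row projector $\widehat P$.
Differentiation now shows that $\bar X$ solves \eqref{eq:substeps} with
right-hand side $\cL$, projectors $\bar P_0,\bar Q,\bar P_1$, and initial
value $A(t_n)$.  Moreover,
\begin{equation}\label{eq:reference-row}
 \bar X\be_1=\be_1,\qquad \be_1^*\bar X=\be_1^*.
\end{equation}

Let $\widehat X$ be defined like $\bar X$, with $\widehat Q,\widehat P$ in
place of $\bar Q,\bar P$.  It is block diagonal.  Since
$B^*\Omega_3B=\Omega_2$, its last three blocks are
\[
 \bigl(e^{(\tau-\xi_1)\Omega_3}Be^{\xi_1\Omega_2}\bigr)^*,\qquad
 e^{(\tau-\xi_2)\Omega_3}Be^{\xi_2\Omega_2},\qquad
 e^{(\tau-\xi_2)\Omega_2}E_{11}e^{-(\tau-\xi_1)\Omega_2}.
\]
Using $\Theta^*\Omega_3=0$, we find
\begin{equation}\label{eq:cosine}
 d^{-1}\ip{T_j}{\widehat X}=1-\cos\xi_j,\qquad j=1,2,3.
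\end{equation}

Write $T_j=E_{11}-\Theta_j$.  By \eqref{eq:reference-row}, only
$\Theta_j$ contributes to $\ip{T_j}{\bar X-\widehat X}$.  Expansion of the
exponentials gives
\[
 \bar X-\widehat X=\xi_2\bar U\bar U^*\Omega_L\widehat A
 +\xi_1\widehat A\Omega_R\bar V\bar V^*+X^{(2)}+O(h^3).
\]
Here $X^{(2)}$ is a sum of a fixed number of products.  Each is quadratic
in $(\xi_1,\xi_2)$ and contains a factor $\bar U\bar U^*$ or
$\bar V\bar V^*$.  Its remaining factors have spectral norm at most $C_0$
and commute with the projector onto the block coordinates $5,\ldots,11$.
The matrix $\Theta_j$ is supported on these coordinates, on which $\Pi$
vanishes.  Since each product has rank at most $p$, we obtain
$d^{-1}|\ip{\Theta_j}{X^{(2)}}|\le C_0\gamma h^2+O(h^3)$.

The first linear term contributes
$\xi_2\tr(\bar U^*\Omega_L\widehat A\Theta_j^*\bar U)$.  For $j=1$ this
vanishes, because $\Omega_L$ is zero on that block.  For $j=2$ it also
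vanishes: $\Omega_3$ maps the first column of $B$ to the second, so the
range of $\Omega_L\widehat A\Theta_2^*$ lies in that of $\widehat A$.  For
$j=3$, let $\widehat A'$ be the last diagonal block of $\widehat A$ and
$\bar U'$ the corresponding rows of $\bar U$.  Then
$(\widehat A')^*\bar U'=0$ and
$\|\widehat A'-(\widehat A')^*\|_2=|\sin\xi_3|$.  Hence
$\|\widehat A'\bar U'\|_2\le h\|\bar U'\|_2$, and the contribution is at
most $ph^2\|\Pi^\perp\bar U\|_2^2$.  Taking adjoints and interchanging
$j=1$ and $j=2$ treats the second linear term.  With \eqref{eq:cosine},
this proves the first estimate in \eqref{eq:detectors} for $\bar X$.

Next, $\widehat A\Pi=0$, $\Pi\widehat A\Omega_R=0$, and
$\Omega_L\widehat A\Omega_R$ is supported in the last diagonal block.
Therefore
\[
 \Pi\bar X\Pi=\xi_1\xi_2\,\Pi\bar U
 \bigl(\bar U^*\Omega_L\widehat A\Omega_R\bar V\bigr)\bar V^*\Pi+O(h^3),
\]
which gives the second estimate for $\bar X$.  In particular,
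$\cG\bar X=O(h^2)$.

Finally, $X-\bar X$ starts at $D^n$ and has derivative $O(h)$, so
$X-\bar X=O(h\omega)$.  With \eqref{eq:reference-row}, this proves
\eqref{eq:first-row}.  It also gives, by \eqref{eq:linearization},
\[
 F(X)=\cL\bar X+\be_1\bar X_{42}\be_3^*+O(h\omega).
\]
The projectors $\bar Q$ and $\bar P$ fix $\be_1$, so all five projections
formed with them map the middle term into $\cE$.  The derivative of
$X-\bar X$ thus lies within $O(h\omega)$ of $\cE$.  By \eqref{eq:omega},
$\dist(X-\bar X,\cE)=O(h^2\omega)$.  Since $\cE$ is orthogonal to $T_j$
and $N_j$, the estimates \eqref{eq:detectors} pass from $\bar X$ to $X$.
\end{proof}

\begin{proposition}[Error recursion]\label{prop:recursion}
Let $T$ and $h$ be sufficiently small, depending only on $d$.  For every
start \eqref{eq:start} and every step in $[0,T]$,
\begin{equation}\label{eq:recursion}
 D^{n+1}=D^n+h\cJ D^n+\frac{h^2}8\Delta_n+O(h^3),
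\end{equation}
where $\Delta_n\in\cE$, $\Delta_n=O(1)$, and
\begin{equation}\label{eq:Delta}
 (\Delta_n)_{13}=Q_{43}(P_0-P_1)_{33}+O(t_n).
\end{equation}
Moreover, for $t_n\le T$,
\begin{equation}\label{eq:apriori}
 \norm{D^n}_{\F}\le C(t_nh+h^4),\qquad \omega_n\le C(t_n+h)\le1.
\end{equation}
\end{proposition}

\begin{proof}
Assume first that $\omega_n\le1$.  We show that the integrals in
\eqref{eq:expansion} are $O(h^3)$.  Let $Z_j$ be the sum of $D^n$ and the
value of $A$ at the midpoint of $I_j$.  By the midpoint rule, the $j$th
integral is $aQ^\perp(\cJ Z_j)P_j^\perp+O(h^3)$.  We have
$\cG Z_j=\cG D^n=O(h^2)$.  Also $\cW Z_j=\cW D^n$, while $Q^\perp\be_1$
and $\be_2^*P_j^\perp$ are $O(h)$, so $Q^\perp(\cW Z_j)P_j^\perp=O(h^2)$.
Equation \eqref{eq:polygon} gives, with the upper sign for $j=0$,
\[
 Z_jP_j^\perp=\pm\tfrac a2HP_j^\perp+O(h^2),\qquad
 Q^\perp Z_j=\mp\tfrac a2Q^\perp H+O(h^2).
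\]
Since $H=\cL A(t_n)$, it follows that
\[
 Q^\perp(\cL Z_j)P_j^\perp
 =\pm\tfrac a2Q^\perp\bigl(\Omega_L^2A(t_n)-A(t_n)\Omega_R^2\bigr)
 P_j^\perp+O(h^2)=O(h^2).
\]

We next evaluate \eqref{eq:Gamma}.  The contribution of $\cL$ is
\[
 Q\Omega_L(Q^\perp HP_j^\perp)-(Q^\perp HP_j^\perp)\Omega_RP_j=O(h).
\]
By Lemma~\ref{lem:stages}, $\cG X=O(h^2)$ at all stages.  Applying $\cG$
to \eqref{eq:polygon} at $(\xi_1,\xi_2)=(\pm a,0)$ and $(0,a)$ shows that
$\cG(HP_j^\perp)$ and $\cG(Q^\perp H)$ are $O(h)$.  The block rows $1$ and
$4$ and the block column $3$ of $H$ vanish.  Thus $\cW(HP_j^\perp)=0$ and
\[
 \Gamma_j=\be_1(Q^\perp H)_{42}\be_3^*P_j^\perp+O(h).
\]
Since $P_j^\perp\be_1=O(h)$, equation \eqref{eq:recursion} holds with
\[
 \Delta_n:=\be_1(Q^\perp H)_{42}\be_3^*(P_1-P_0)(I-E_{11})\in\cE.
\]
The relation $H\be_2=\be_3+O(t_n)$ gives \eqref{eq:Delta}.

Initially $D^0=O(h^4)$.  If $\omega_0,\ldots,\omega_{n-1}\le1$, then
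\eqref{eq:recursion} and $\cJ\cE\subset\cE$ yield
\[
 \norm{D^n}_{\F}\le C(t_nh+h^4),\qquad
 \dist(D^n,\cE)\le C(t_nh^2+h^4).
\]
Hence $\omega_n\le C(t_n+h)$, and the induction closes for small $T$ and
$h$.
\end{proof}

\section{The rotation of the padded directions}
\label{sec:rotation}

We separate the padded part $Z:=Q_X^\perp X=XP_X^\perp$ of a stage value
from its leading part, as in the over-approximation arguments of
\cite{KL,LO}.  Within a substep we transport the padded frames by
\[
 \dot U=-\dot Q_XU,\qquad \dot V=-\dot P_XV.
\]
This is parallel transport along $Q-Q_X$ and $P-P_X$.  It preserves
orthonormality and changes the frames by $O(h)$.  The derivatives $\dot U$
and $\dot V$ lie in the ranges of $Q_X$ and $P_X$.  In the three kinds of
substeps, put
\[
 K:=XV=Q_X^\perp XV,\qquad S:=U^*XV,\qquad L:=X^*U=P_X^\perp X^*U,
\]
so that $Z$ equals $KV^*$, $USV^*$, or $UL^*$.  Since
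$Q_X^\perp XP_X=Q_XXP_X^\perp=0$, differentiation gives
\begin{equation}\label{eq:padded-odes}
 \dot K=\cR V-\dot Q_XK,\qquad \dot S=-U^*\cR V,\qquad
 \dot L=\cR^*U-\dot P_XL,
\end{equation}
where $\cR:=Q_X^\perp F(X)P_X^\perp$.

The terms of $F$ of the form $Z_1X+XZ_2$ contribute $O(\norm Z_{\F})$ to
$\cR$.  For $F_{\mathrm S}$, the term $\cW X$ contributes
$O(h^2\omega+\norm Z_{\F})$, because \eqref{eq:first-row} and
$X=A(t_n)+O(h)$ give
\[
 Q_X^\perp\be_1=O(h\omega+\norm Z_{\F}),\quad X_{42}=O(h),\quad
 X_{13}=O(h\omega),\quad \be_2^*P_X^\perp=O(h).
\]
Moreover, $Q_X^\perp N_jP_X^\perp=N_j+O(\omega)$, since
$X=A^0+O(\omega)$.  For both equations we conclude that
\begin{equation}\label{eq:defect}
 \cR=\frac\lambda d\sum_{j=1}^3
 \bigl(\ip{T_j}XN_j-\ip{N_j}XQ_X^\perp T_jP_X^\perp\bigr)
 +O(\lambda h^2\omega+\norm Z_{\F}).
\end{equation}
By \eqref{eq:detectors}, the main part of $\cR$ is
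$\frac\lambda2\sum_j\xi_j^2N_j$.  Put $\sigma_h:=\lambda a^3/\sqrt3$.
Since $N_1+N_3=\sqrt3R$ and $N_1+N_2=\Pi$,
\begin{equation}\label{eq:kicks}
 \frac1{\sigma_h}\int\frac\lambda2\sum_{j=1}^3\xi_j^2N_j\,ds=
 \begin{cases}
  \frac12R&\text{over $K_1$ and over $K_2$},\\[1mm]
  \frac2{\sqrt3}\Pi&\text{over $S_1$ and over $S_2$},\\[1mm]
  R^*&\text{over $L$}.
 \end{cases}
\end{equation}

If $K$ has rank $p$ at the end of $K_1$, then $X$ has rank $r$, and we take
the polar factor of $K$ as the new frame $U$.  We proceed likewise at the
end of $L$.  The substep $K_2$ and the following $K_1$ form a single K
flow.  Number the S substeps consecutively by $k=1,2,\ldots$, and record
at the end of the $k$th one the triple
\[
 z_k:=\begin{cases}(S^*/\sigma_h,V,U),&k\text{ odd},\\
 (S/\sigma_h,U,V),&k\text{ even}.\end{cases}
\]
The last entry is always the most recently updated frame.

For a triple $z=(S,\bx,\by)$ consisting of a $p\times p$ matrix and two
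frames, define the \emph{leading factor map}
\begin{equation}\label{eq:Phi}
\begin{gathered}
 \bw:=\bx S+R\by,\qquad |\bw|:=(\bw^*\bw)^{1/2},\qquad
 \by':=\bw|\bw|^{-1},\\
 \Phi(z):=\bigl(|\bw|-\tfrac2{\sqrt3}\by^*\Pi\by',\ \by,\ \by'\bigr).
\end{gathered}
\end{equation}
Its domain $\cD$ is given by $\norm S_2\le1$ and
$\sigma_{\min}(\bw)\ge1/2$.  We measure triples by the sum $\norm z$ of
the spectral norms of their entries, and put
\[
 \beta(z):=\norm{\Pi^\perp\bx}_2+\norm{\Pi^\perp\by}_2.
\]
Call a frame $\bu$ \emph{isotropic} if $\Pi\bu=\bu$ and $\bu^*J\bu=0$, and
let
\[
 \cC:=\{(0,\bu,R\bu):\bu\text{ isotropic}\}.
\]
Note that $\beta(z)\le\dist(z,\cC)$.  The next lemma is proved in
Appendix~\ref{app:map}.

\begin{lemma}[The leading factor map]\label{lem:map}
The following statements hold with absolute constants.
\begin{itemize}
\item[(a)] Both polar factors are Lipschitz in the spectral norm on the
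matrices with singular values in $[1/4,3]$.  The map $\Phi$ is Lipschitz
on $\cD$, and $\beta(\Phi(z))\le2\beta(z)$.  If $\bu$ is isotropic, then
$\Phi(0,\bx,\bu)=(0,\bu,R\bu)$ for every $\bx$.
\item[(b)] Suppose that a frame $V$ satisfies
$\norm{V^*\Pi V-\rho^2I}_2+\norm{V^*JV}_2\le c\rho^2$ with $c\le1/2$ and
$0<\rho\le1$.  Then there are an isotropic frame $\bu$ and a frame $\bu'$
in $\ker\Pi$ with
\[
 \norm{\Pi V-\rho\bu}_2\le c\rho,\qquad
 \bigl\|\Pi^\perp V-\sqrt{1-\rho^2}\,\bu'\bigr\|_2\le\sqrt c.
\]
\item[(c)] If $\dist(z,\cC)$ is sufficiently small, then
$\dist(\Phi^3(z),\cC)\le C_0\dist(z,\cC)^2$.
\item[(d)] Let $\bu$ be isotropic, let $\bu'$ be a frame in $\ker\Pi$, and
let $0<\rho\le1$.  The orbit $z^0_{k+1}=\Phi(z_k^0)$ of
\begin{equation}\label{eq:ideal-start}
 z_1^0:=\bigl(-\tfrac\rho2I,\ \rho\bu+\sqrt{1-\rho^2}\,\bu',\ R\bu\bigr)
\end{equation}
satisfies $\norm S_2\le1/2$ and $\sigma_{\min}(\bw)\ge2/3$ for all $k$.
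Moreover, $\dist(z_k^0,\cC)\to0$ uniformly in $d,p,\rho,\bu,\bu'$.
\end{itemize}
\end{lemma}

\begin{lemma}[The padded factors follow $\Phi$]\label{lem:follow}
There are $C_0$ and $C$ with the following property.  If $z_k$ is defined
and lies in $\cD$, and if
\begin{equation}\label{eq:eta}
 \eta_k:=C_0\frac pd\beta(z_k)^2+Ckh\le\frac14,
\end{equation}
then the next $K_1$ or $L$ endpoint in $[0,T]$ has rank $r$, and
$\norm{z_{k+1}-\Phi(z_k)}\le\eta_k$.
\end{lemma}

\begin{proof}
Write $z_k=(S,\bx,\by)$.  On the substeps concerned, $\omega\le Ckh$ by
\eqref{eq:apriori}.  Equations \eqref{eq:padded-odes} and
\eqref{eq:defect} and Gronwall's inequality give $Z=O(\lambda h^3)$.  The
terms of size $O(\norm Z_{\F})$ therefore have integrals $O(\sigma_hh)$.
The next K or L flow starts from $\sigma_h\bx S$.  By
\eqref{eq:detectors} and \eqref{eq:kicks}, it ends at
$\sigma_h\widetilde\bw$, where
\[
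 \norm{\widetilde\bw-\bw}_2\le C_0\frac pd\norm{\Pi^\perp\by}_2^2+Ckh.
\]
Hence $\widetilde\bw$ has singular values in $[1/4,3]$, and the endpoint
has rank $r$.  The new frame $\widetilde\by$ is the polar factor of
$\widetilde\bw$.  Since $\Pi^\perp R=0$,
\[
 \norm{\Pi^\perp\widetilde\by}_2
 \le4\bigl(\norm{\Pi^\perp\bx}_2+\norm{\widetilde\bw-\bw}_2\bigr).
\]
Thus $\gamma\le C_0\frac pd\beta(z_k)^2+Ckh$ in the following S substep.
That substep starts from $\sigma_h|\widetilde\bw|$.  By
\eqref{eq:detectors} and \eqref{eq:kicks}, the first entry of $z_{k+1}$ is
$|\widetilde\bw|-\frac2{\sqrt3}\by^*\Pi\widetilde\by$, up to an error of
the form \eqref{eq:eta}.  The other entries are $\by+O(h)$ and
$\widetilde\by+O(h)$.  Lemma~\ref{lem:map}(a) completes the proof.
\end{proof}

\begin{proposition}[Onset and persistence of the rotation]
\label{prop:attraction}
The constants in Theorem~\ref{thm:main} can be chosen so that the run is
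nondegenerate on $[0,T]$, every $z_k$ lies in $\cD$, and
\begin{equation}\label{eq:attraction}
 \dist(z_k,\cC)+\norm{z_{k+1}-\Phi(z_k)}\le C(2^{-k/3}+kh).
\end{equation}
\end{proposition}

\begin{proof}
Put $\epsilon_k:=\dist(z_k,\cC)$ and note that $kh\le2T$.  We first find a
neighborhood of $\cC$ that the triples cannot leave.  We then show that
they enter it after a bounded number of steps.

Since $p\le d$, we have $\eta_k\le C_0\epsilon_k^2+Ckh$.  By
Lemma~\ref{lem:follow} and Lemma~\ref{lem:map}(a),(c), there is an
absolute $\epsilon_*>0$ with the following property.  If
$\epsilon_k\le\epsilon_*$ and $T$ is small, then the next three
factorizations have full rank, the triples stay in $\cD$, and
\[
 \epsilon_{k+1},\epsilon_{k+2}\le C_0\epsilon_k+Ckh,\qquad
 \epsilon_{k+3}\le C_0\epsilon_k^2+Ckh\le\tfrac12\epsilon_k+Ckh.
\]
Choose $T$ so that $Ckh\le\epsilon_*/2$.  These inequalities can then be
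iterated.  It remains to show that the run is nondegenerate, with triples
in $\cD$, up to an absolute index $k_*$ at which
$\epsilon_{k_*}\le\epsilon_*$.

Choose $k_*$ so that $\dist(z^0_{k_*},\cC)\le\epsilon_*/2$ for all orbits
in Lemma~\ref{lem:map}(d).  Let $\bu,\bu'$ be the frames that
Lemma~\ref{lem:map}(b) assigns to $V_0$.  In the very first K substep,
$\xi_2=0$, $\omega=O(h)$, and $\gamma\le c_*+O(h)$.  Hence
\eqref{eq:detectors}, \eqref{eq:defect}, and \eqref{eq:kicks} show that it
ends with
\[
 K/\sigma_h=(\tfrac12R+N)V_0+O(h),\qquad
 N=\Pi N\Pi,\quad \norm N_2\le C_0c_*.
\]
Consequently,
\[
 \Bigl\|\frac{2K}{\rho\sigma_h}-R\bu\Bigr\|_2\le C_0c_*+Ch/\rho,\qquad
 \Bigl\|\Pi^\perp\frac{2K}{\rho\sigma_h}\Bigr\|_2\le Ch/\rho.
\]
Recall that $h/\rho\le h_0$.  For small $c_*$ and $h_0$, the matrix $K$
has rank $p$, and its polar factor satisfies the same two bounds.  The
first S substep has $\gamma\le c_*+Ch_0$.  To leading order it changes the
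rescaled core from $\frac\rho2I$ to
$\frac\rho2I-\frac2{\sqrt3}\rho\,\bu^*R\bu=-\frac\rho2I$.  Thus
\[
 \norm{z_1-z_1^0}\le C_0\sqrt{c_*}+Ch_0,\qquad
 \beta(z_1)\le\norm{\Pi^\perp V_0}_2+Ch_0.
\]
Lemmas~\ref{lem:follow} and~\ref{lem:map}(a) give
$\beta(z_{k+1})\le2\beta(z_k)+\eta_k\le C_0\beta(z_k)+Ckh$.  Using the
second condition in \eqref{eq:padding}, we obtain inductively, for
$k\le k_*$,
\[
 \beta(z_k)\le C_0\norm{\Pi^\perp V_0}_2+Ch_0,\quad
 \eta_k\le C_0c_*+Ch_0,\quad
 \norm{z_k-z_k^0}\le C_0\sqrt{c_*}+Ch_0.
\]
Here $C_0$ is absolute because $k_*$ is.  Choose first $c_*$ and then
$h_0$ sufficiently small.  The margins in Lemma~\ref{lem:map}(d) keep
$z_k$ in $\cD$ during the induction, and $\epsilon_{k_*}\le\epsilon_*$.
\end{proof}

\section{From the one-step error to the global error}
\label{sec:global}

On $\cC$, the padded projectors have a period of three steps.  We first
compute the sum of \eqref{eq:Delta} over one period.

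\begin{lemma}[Sum over three steps]\label{lem:average}
Let $\bu$ be an isotropic frame with $p$ columns, and put
$W^{(i)}:=(R^i\bu)(R^i\bu)^*$.  Then
\begin{equation}\label{eq:average}
 \sum_{i=1,3,5}\tr\Bigl(W^{(i)}_{43}
 \bigl(W^{(i-1)}-W^{(i+1)}\bigr)_{33}\Bigr)=\frac{3\sqrt3}8\,p.
\end{equation}
\end{lemma}

\begin{proof}
With $W:=W^{(0)}$, put
\[
 G_1:=\tfrac12(W_{33}-W_{44}),\quad G_2:=\tfrac12(W_{43}+W_{34}),\quad
 G_3:=\tfrac12(W_{43}-W_{34}),
\]
and $B_i:=G_1\sin(i\pi/3)+G_2\cos(i\pi/3)$.  Multiplying out the rotations
gives
\[
 W^{(i)}_{43}=G_3+B_i,\qquad
 \bigl(W^{(i-1)}-W^{(i+1)}\bigr)_{33}=\sqrt3B_i.
\]
For $i=1,3,5$, the matrices $B_i$ sum to zero and their squares sum to
$\frac32(G_1^2+G_2^2)$.  By isotropy, $W$ and $W^{(3)}=JWJ^*$ have
orthogonal ranges.  Therefore
\[
 2p=\bigl\|W-W^{(3)}\bigr\|_{\F}^2
 =\norm{2\begin{pmatrix}G_1&G_2\\G_2&-G_1\end{pmatrix}}_{\F}^2
 =8\tr(G_1^2+G_2^2).
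\]
The sum in \eqref{eq:average} is thus $\sqrt3\cdot\frac32\cdot\frac p4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Nondegeneracy and the upper bound in \eqref{eq:main-bounds} are contained
in Propositions~\ref{prop:attraction} and~\ref{prop:recursion}.  Consider
three consecutive steps $j,j+1,j+2$, and put
$\theta_j:=2^{-2j/3}+t_j+h$.  By \eqref{eq:attraction} and
Lemma~\ref{lem:map}(a), there is an isotropic frame $\bu$ with
\[
 z_{2j+1+i}=(0,R^i\bu,R^{i+1}\bu)+O(\theta_j),\qquad 0\le i\le5.
\]
We have $Q=Q_X+UU^*$ and $P=P_X+VV^*$, while $\Pi Q_X$ and $\Pi P_X$ are
$O(t_j+h)$.  In step $j+l$, the compressions of $P_0,Q,P_1$ to the range
of $\Pi$ are therefore $W^{(2l)},W^{(2l+1)},W^{(2l+2)}$, up to
$O(\theta_j)$.  Equations \eqref{eq:Delta} and \eqref{eq:average} give
\[
 \tr(\Delta_j+\Delta_{j+1}+\Delta_{j+2})_{13}
 =\frac{3\sqrt3}8p+O(\theta_j).
\]
Summing over disjoint triples, with at most two steps left over, yields
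\[
 \sum_{j<n}\tr(\Delta_j)_{13}=\frac{\sqrt3}8pn+O(1+nt_n).
\]
On the other hand, \eqref{eq:recursion} and \eqref{eq:apriori} imply
\[
 D^n=\frac{h^2}8\sum_{j<n}\Delta_j+O(t_n^2h+h^2).
\]
This proves \eqref{eq:main-asymptotics}.  Decrease $T$ so that
$CT\le(\sqrt3-1)/64$.  The lower bound in \eqref{eq:main-bounds} then
follows from $|\tr D^n_{13}|\le\sqrt d\,\norm{D^n}_{\F}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here $F$ is general again, and constants depend only on $L_F,\Lambda,T$.
At the end of a step, \eqref{eq:polygon} reads
$D^{n+1}=D^n+O(h(h+e+\eps))$.  The discrete Gronwall inequality gives (a).

For (b), let $\widetilde Y$ be the result of one step from $Y^n$ before the
correction.  Put $\mu:=e+\eps+h^2$ and $\theta:=\norm{P_1-P_0}_2$.  We
claim that
\begin{equation}\label{eq:angle-bound}
 \widetilde Y=A(t_{n+1})+D^n+O(h\mu+h^2\theta).
\end{equation}
For $e>h$ this follows from \eqref{eq:polygon}.  For $e\le h$ we use
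\eqref{eq:expansion}, in which $\Gamma_0-\Gamma_1=O(\theta)$ and the terms
containing $\cJ D^n$ are $O(he)$.  With $\bar t:=t_n+a$,
\[
 \sum_{j=0}^1\int_{I_j}Q^\perp\dot A(t)P_j^\perp\,dt
 =aQ^\perp\dot A(\bar t)(P_0^\perp+P_1^\perp)+O(h^2\theta+h^3).
\]
Equation \eqref{eq:polygon} gives
\[
 Q^\perp A(\bar t)=O(\mu),\qquad
 A(\bar t)(P_0^\perp+P_1^\perp)=aH(P_1-P_0)+O(\mu).
\]
Inserting \eqref{eq:trajectory} at time $\bar t$ proves
\eqref{eq:angle-bound}.

With the matrices $\Omega_L,\Omega_R$ at time $\bar t$, define
\[
 \widehat Y:=(I-a\Omega_L)^{-1}(I+a\Omega_L)\,Y^n\,
 (I+a\Omega_R)(I-a\Omega_R)^{-1}.
\]
Taylor expansion about $\bar t$ gives
\[
 (I-a\Omega_L)A(t_{n+1})(I-a\Omega_R)
 -(I+a\Omega_L)A(t_n)(I+a\Omega_R)=O(h\eps+h^3).
\]
Hence $\widehat Y=A(t_{n+1})+D^n+O(h\mu)$, and
$\widetilde Y-\widehat Y=O(h\mu+h^2\theta)$.  The matrix $\widehat Y$ has
rank $r$ and satisfies $\sigma_r(\widehat Y)\ge(1-Ch)\kappa h^2$.  Its row
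projector $\widehat P$ satisfies $\|\widehat P-P_0\|_2\le Ch$.  Since
$\widetilde YP_1^\perp=0$,
\[
 \|\widehat P-P_1\|_2=\|\widehat PP_1^\perp\|_2
 \le\frac{\|\widehat Y-\widetilde Y\|_{\F}}{\sigma_r(\widehat Y)}.
\]
Therefore $h^2\theta\le Ch^3+C\kappa^{-1}(h\mu+h^2\theta)$.  For
sufficiently large $\kappa_0$, this gives $h^2\theta=O(h\mu)$.

By Mirsky's inequality \cite{Mirsky}, the Euclidean distance between the
vectors of singular values of two matrices is at most their Frobenius
distance.  The correction thus changes $\widetilde Y$ by at most
$\|\widetilde Y-\widehat Y\|_{\F}+C\kappa\sqrt r\,h^3$.  Together with
\eqref{eq:angle-bound}, we obtain
\[
 \norm{D^{n+1}}_{\F}\le(1+Ch)\norm{D^n}_{\F}+Ch(\eps+\kappa\sqrt r\,h^2).
\]
The initial correction is at most $\kappa\sqrt r\,h^2$, and (b) follows.
\end{proof}

\appendix
\section{The leading factor map}
\label{app:map}

This appendix proves Lemma~\ref{lem:map}.  All constants are absolute, and
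$O(\cdot)$ refers to the spectral norm.  For an isotropic frame,
\begin{equation}\label{eq:isotropic}
 \bu^*R^i\bu=\cos(i\pi/6)\,I.
\end{equation}
Write $\Phi(S,\bx,\by)=(S',\by,\by')$.  The identity
$R-\frac2{\sqrt3}\Pi=\frac1{\sqrt3}JR$ gives
\begin{equation}\label{eq:core-identity}
 S'|\bw|=\bigl(\bw-\tfrac2{\sqrt3}\Pi\by\bigr)^*\bw
 =\bigl(\bx S+\tfrac1{\sqrt3}JR\by\bigr)^*(\bx S+R\by).
\end{equation}

\subsection{Polar factors and isotropic frames}

The difference $Z:=|\bw_1|-|\bw_2|$ solves
$|\bw_1|Z+Z|\bw_2|=\bw_1^*\bw_1-\bw_2^*\bw_2$.  Hence
\[
 Z=\int_0^\infty e^{-t|\bw_1|}(\bw_1^*\bw_1-\bw_2^*\bw_2)e^{-t|\bw_2|}\,dt.
\]
This proves the Lipschitz bounds in (a).  The bound on $\beta$ follows from
\begin{equation}\label{eq:outside}
 \Pi^\perp\by'=\Pi^\perp\bx\,S\,|\bw|^{-1},
\end{equation}
and the last assertion of (a) follows from \eqref{eq:isotropic}.

For (b), put $M:=\rho^{-1}[\Pi V,JV]$ and
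$J_p:=\left(\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right)$.  Then
$\norm{M^*M-I}_2\le c$ and $JM=MJ_p$.  Since $J$ is isometric on the range
of $\Pi$, the matrix $M^*M$ commutes with $J_p$.  The polar factor of $M$
therefore has the form $[\bu,J\bu]$.  Its columns are orthonormal, so
$\bu$ is isotropic, and $\norm{\rho^{-1}\Pi V-\bu}_2\le c$.  The squared
singular values of $\Pi^\perp V$ are within $c$ of $1-\rho^2$.  A polar
factor $\bu'$ of $\Pi^\perp V$, chosen in $\ker\Pi$, gives the second
bound.

\subsection{Local attraction}

Let $\epsilon:=\dist(z,\cC)$ be small.  The matrix $m:=\by^*J\by$ is
skew-Hermitian, and both $S$ and $m$ are $O(\epsilon)$.  By
\eqref{eq:isotropic},
\[
 |\bw|=I+O(\epsilon),\qquad \bx^*R\by=\tfrac12I+O(\epsilon),\qquad
 \bx^*JR\by=-\tfrac{\sqrt3}2I+O(\epsilon).
\]
Insert these relations in $m':=\by'^*J\by'$ and in
\eqref{eq:core-identity}.  This gives
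\begin{equation}\label{eq:nilpotent}
\begin{aligned}
 m'&=m+\tfrac{\sqrt3}2(S-S^*)+O(\epsilon^2),\\
 S'&=\tfrac12(S^*-S)-\tfrac1{\sqrt3}m+O(\epsilon^2)
 =-\tfrac1{\sqrt3}m'+O(\epsilon^2).
\end{aligned}
\end{equation}
By (a), $\Phi(z)$ is within $O(\epsilon)$ of $\cC$, so
\eqref{eq:nilpotent} applies a second time.  Since $m'$ is
skew-Hermitian, it yields $m''=O(\epsilon^2)$ and $S''=O(\epsilon^2)$.
Equation \eqref{eq:outside} gives $\Pi^\perp\by''=O(\epsilon^2)$.  By (b)
with $\rho=1$, there is an isotropic frame $\bu$ with
$\by''=\bu+O(\epsilon^2)$.  Part (a) now gives
\[
 \Phi^3(z)=\Phi(0,\by',\bu)+O(\epsilon^2)=(0,\bu,R\bu)+O(\epsilon^2),
\]
which proves (c).

\subsection{The orbit of a padded start}

The frames $\bu,J\bu,\bu'$ in (d) are mutually orthogonal.  Along the orbit
of \eqref{eq:ideal-start}, every core is therefore a real multiple $s_kI$
of the identity, and every frame is a real linear combination of these
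three.  We may thus take $p=1$ and work in $\R^3$.  Write
$z_k^0=(s_k,\by_{k-1},\by_k)$ and
\[
 g_k:=\tfrac2{\sqrt3}\by_{k-1}^*R^2\by_k,\qquad b_k:=|\Pi^\perp\by_k|.
\]
Since $\by^*J\by=0$ for real vectors and
$R+\frac1{\sqrt3}JR=\frac2{\sqrt3}R^2$, equations \eqref{eq:Phi},
\eqref{eq:core-identity}, and \eqref{eq:outside} become
\begin{equation}\label{eq:scalar}
 s_{k+1}=\frac{s_k(s_k+g_k)}{|\bw_k|},\qquad
 g_{k+1}=\frac{2s_k\,\by_k^*R^2\by_{k-1}}{\sqrt3\,|\bw_k|},\qquad
 b_{k+1}=\frac{|s_k|\,b_{k-1}}{|\bw_k|}.
\end{equation}
Moreover, $|\bw_k|\ge(1-b_k^2)^{1/2}-|s_k|$.

Initially $s_1=-\rho/2$, $g_1=0$, $b_0=\sqrt{1-\rho^2}$, $b_1=0$, and
$|\bw_1|^2=1-\rho^2/4\ge3/4$.  Thus
\[
 s_2=\frac{\rho^2}{4|\bw_1|}\le\frac1{\sqrt{12}},\qquad g_2=-2s_2,\qquad
 b_2=\frac{\rho\sqrt{1-\rho^2}}{2|\bw_1|}\le\frac1{\sqrt{12}}.
\]
It follows that $|\bw_2|\ge(\sqrt{11}-1)/\sqrt{12}>2/3$, and that
\begin{equation}\label{eq:region}
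 |s_k|\le\frac18,\qquad |g_k|\le\frac12,\qquad
 b_{k-1},b_k\le\frac1{\sqrt{12}}
\end{equation}
holds for $k=3$.  Whenever \eqref{eq:region} holds, $|\bw_k|>4/5$, and
\eqref{eq:scalar} gives
\[
 |s_{k+1}|\le\frac{25}{32}|s_k|,\qquad |g_{k+1}|\le\frac12,\qquad
 b_{k+1}\le\frac5{32}b_{k-1}.
\]
Hence \eqref{eq:region} holds for all $k\ge3$, and $s_k$ and $b_k$ tend to
zero geometrically, uniformly in $\rho$.  Finally,
$\by_{k+1}=R\by_k+O(|s_k|+b_k)$, and every real unit vector in the span of
$\bu$ and $J\bu$ is isotropic.  This proves (d).

\end{document}
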